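# Logic programming: strictness without saturation

Claude

*Autonomous unpublished manuscript*

**Abstract.** First-order logic programs have been given coalgebraic semantics in two ways. Lax semantics is finitely branching, but respects substitution only up to an inequality. Saturated semantics respects substitution, but ranges over all substitutions at every step. We show that finite programs over a free term algebra, existential variables included, have a semantics that is both finitely branching and strictly natural. We define a finitary endofunctor on presheaves whose coalgebra structures on the presheaf of atoms are exactly the programs, read as multisets of explicitly quantified clauses. Its cofree comonad is the limit of an $\omega$-chain. The resulting semantics determines coinductive trees with their shared variables, the lax and saturated semantics, and computed answers with their multiplicities. For programs without vacuous quantifiers, it is fully abstract for the observation of coinductive trees under substitution and passage to subgoals. For terms modulo a countable equational theory, the one-step behaviours of finite programs are exactly those of the strict coalgebras for some endofunctor if and only if unification is finitary.

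*Keywords:* logic programming, coalgebra, coinductive tree, Lawvere theory, unification, full abstraction

## 1. Introduction

Coalgebra gives a simple account of propositional logic programming. A program over a set $At$ of atoms is a coalgebra $At\to P_fP_fAt$, where $P_f$ is the finite powerset functor, and the cofree comonad on $P_fP_f$ unfolds each atom into its and-or tree [1]. That account has been extended to first-order programs in two ways. The lax semantics of Komendantskaya and Power [2, 3], in its most refined form, keeps finite branching but gives up naturality with respect to substitution. The saturated semantics of Bonchi and Zanasi [4] keeps naturality but gives up finite branching. The two are related by an adjunction [3], and later work on probabilistic and weighted programs has adopted saturation [5].

We show here that neither concession is necessary. There is a single semantics, strictly natural and finitely branching, from which both of the earlier ones can be read off.

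Both approaches start from the Lawvere theory $\mathcal L_\Sigma$ of a signature $\Sigma$, and from the presheaf $At$ that sends $n$ to the set of atoms in $n$ variables. Both must then overcome two difficulties.

**Example 1.** Consider the following programs, taken from [3]:

$$\begin{array}{ll}
\mathtt{nat(0)}\gets & \qquad\mathtt{connected(x,x)}\gets\\
\mathtt{nat(s(x))}\gets\mathtt{nat(x)} & \qquad\mathtt{connected(x,y)}\gets\mathtt{edge(x,z)},\mathtt{connected(z,y)}
\end{array}$$

Suppose we send an atom to the set of bodies of the clause instances of which it is the head. Then $\mathtt{nat(x)}$ goes to the empty set while $\mathtt{nat(0)}$ does not, so the assignment is not natural. Moreover, the body for $\mathtt{connected(x,y)}$ contains the *existential* variable $\mathtt z$, so it does not lie in $P_fAt(2)$.

Saturation records the behaviour of every instance of an atom, and allows every term in place of $\mathtt z$. Lax semantics instead moves to a category $Lax_{Inj}(\mathcal L_\Sigma^{op},Poset)$ of transformations that need be natural only for injective renamings. It also replaces $At(n)$ by a set $\int\!At(n)$ of atoms that may contain further variables, taken up to renaming of those variables. Its main theorem [3, Theorem 5] states that $P_fP_f\!\int$ has a cofree comonad on that category, and that the coalgebra induced by a program sends each atom to its *coinductive tree*, the and-or tree generated by term-matching. The identification with coinductive trees holds only up to some loss of information.

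**Example 2.** Add the facts $\mathtt{u(0)}\gets$ and $\mathtt{v(s(0))}\gets$ to each of the clauses

$$\mathtt g\gets\mathtt{u(z)},\mathtt{v(z)}\qquad\text{and}\qquad\mathtt g\gets\mathtt{u(z)},\mathtt{v(w)}.$$

Since $\int$ renames the variables of each atom separately, the two programs give the same $P_fP_f\!\int$-coalgebra. Yet $\mathtt g$ fails in the first and succeeds in the second. An earlier lax model [6] applies the colimit outside $P_fP_f$, and so retains the sharing.

Next, consider the program $\mathtt{u(x)}\gets$, with and without the additional fact $\mathtt{u(0)}\gets$. The coalgebras of [3], [4] and [6] all fail to distinguish these two programs. Their coinductive trees for $\mathtt{u(0)}$ differ, and so do their computed answers for $\mathtt{u(x)}$, as is familiar from [7].

Our proposal is to keep, with each body, the most general substitution under which it becomes available. A clause then contributes a span, and substitution acts on spans by pullback, that is, by unification. This deals with both difficulties at once: a clause that applies only after instantiation, and a clause with an existential variable, are both spans whose left leg is not invertible. We obtain a finitary endofunctor $U$ on the ordinary presheaf category $[\mathcal L_\Sigma^{op},Set]$. Its coalgebra structures on $At$ are precisely the finite programs, provided clauses are explicitly quantified and repetitions are counted.

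Our main result, Theorems 1 and 2, strengthens [3, Theorem 5] in three respects. The semantics is strictly natural for *all* substitutions, while remaining finitely branching. The cofree comonad is reached in $\omega$ steps, whereas the limit in [3] may be transfinite. And pruning the denotation of an atom gives its coinductive tree exactly, with all sharing of variables. The lax semantics factors through ours, as does the saturated semantics (Proposition 5). Ours also determines computed answers (Theorem 4), which by Example 2 neither of them does.

Two further results show that the construction is sharp. For programs without vacuous quantifiers, it makes exactly the distinctions that are forced if equality of denotations is to imply equality of coinductive trees, and to be preserved by substitution and by passage to subgoals (Theorem 3). And for terms modulo a countable equational theory, the one-step behaviours of finite programs can be identified with those of strict coalgebras if and only if unification is finitary (Theorem 5).

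Several ingredients have a history. The treatment of most general unifiers as pullbacks is well established [8, 9, 10], and Bruni, Montanari and Rossi [10] used it for a compositional semantics in tile logic. And-or trees built by unification appear in [11]. Our span construction is a version, with multiplicities, of the existential completion of a doctrine [12]. Staton [13] represented terms built from disjunction, equality and existential quantification by sieves, and the functor of Section 8 applies that idea to clause bodies. Bonchi and Montanari [14] studied the replacement of saturated transition systems by symbolic ones. Finally, Bonchi and Zanasi [4, Section 1] suggested that a suitable power-object functor might offer a third approach besides laxness and saturation. To our knowledge, that suggestion has not previously been carried out.

Section 2 fixes terminology. Section 3 identifies programs with coalgebras, and Section 4 constructs the cofree comonad. We recover coinductive trees and lax semantics in Section 5, prove full abstraction in Section 6, and recover computed answers and saturated semantics in Section 7. Section 8 treats terms modulo equations.

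## 2. Theorem proving and proof search in logic programming

Fix a countable signature $\Sigma$ and a finite set of predicate symbols. The category $\mathcal L=\mathcal L_\Sigma$ has the natural numbers as objects, and we call these *contexts*. A map $m\to n$ is an $n$-tuple of terms in $x_1,\dots,x_m$, composition is substitution, and $m+n$ is a product of $m$ and $n$.

For a presheaf $X$, an element $x\in X(n)$ and a map $\theta:m\to n$, we write $x\theta$ for $X(\theta)(x)$. We write $yn$ for $\mathcal L(-,n)$. The presheaf of atoms is $At=\coprod_{\mathtt r}y(a_{\mathtt r})$, where $a_{\mathtt r}$ is the arity of the predicate symbol $\mathtt r$. We apply $P_f$, and the finite multiset functor $M_f$, to presheaves pointwise.

A *projection* is a tuple of distinct variables. Projections are closed under composition, and if $\theta\tau$ is a projection then so is $\theta$. The isomorphisms of $\mathcal L$ are the permutations.

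A map is *full* if every variable of its domain occurs in it. Full maps are monic. By discarding unused variables, we can write any map as $\theta=\theta^\circ\pi$ with $\theta^\circ$ full and $\pi$ a projection. After permuting the domain, we may assume that $\pi$ is the first projection $h+e\to h$. We call $\sigma$ an *instance* of $\theta$ if $\sigma=\theta^\circ\mu$ for some $\mu$. This $\mu$ is unique, and is the *most general matcher*.

**Proposition 1.** *Let $\theta:m\to n$ and $\sigma:k\to n$.*

*(a) The presheaf $ym\times_{yn}yk$ is empty or representable. In the second case we say that $\theta$ and $\sigma$ unify, and we write their pullback square as $\theta\sigma'=\sigma\theta'$.*

*(b) They unify with $\theta'$ a projection if and only if $\sigma$ is an instance of $\theta$. In the notation above, one may then take $\theta'$ to be the projection $k+e\to k$ and $\sigma'=\mu\times e$.*

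*(c) If $\theta$ is a projection, they unify and $\theta'$ is a projection. If $\sigma$ is a projection, they unify, $\sigma'$ is a projection, and $\theta'$ is a projection only if $\theta$ is.*

*Proof.* (a) An element of the presheaf at $j$ is a unifier $v:j\to m+k$ of $\theta$ and $\sigma$, written in disjoint variables. If there is a unifier, the unification theorem [15] gives a most general one $u$, which we may take to be full. Each $v$ is then an instance of $u$. The matcher consists of subterms of $v$, so it is a map with domain $j$, and it is unique because $u$ is monic.

(b) Suppose $\sigma=\theta^\circ\mu$. As $\theta^\circ$ is monic, a pullback of $\theta$ and $\sigma$ is the same as a pullback of $\pi$ and $\mu$, which is as stated. Conversely, suppose $\theta^\circ\pi\sigma'=\sigma\theta'$ with $\theta'$ a projection. The components of $\pi\sigma'$ are subterms of $\sigma\theta'$, so they use only the variables listed in $\theta'$. Hence $\pi\sigma'=\mu\theta'$ for some $\mu$. Cancelling the injective renaming $\theta'$ gives $\theta^\circ\mu=\sigma$.

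(c) Product projections have pullbacks along all maps, and these are again projections. If $\sigma$ and $\theta'$ are projections, then so is $\theta\sigma'=\sigma\theta'$, and hence so is $\theta$. ∎

The proposition applies equally to atoms, with the understanding that atoms with different predicate symbols do not unify. When atoms $H\in At(l)$ and $B\in At(k)$ unify, we write their pullback as $H\tau=B\theta$ and call $(\theta,\tau)$ their *most general unifier* (mgu).

**Definition 1.** A *clause* in context $l$ is a pair $(H,b)\in At(l)\times M_fAt(l)$, taken up to permutation of $x_1,\dots,x_l$ and read as $\forall x_1\dots x_l\,(H\gets b)$. A *program* is a finite multiset of clauses. It is *ordinary* if it has no vacuous quantifiers, that is, if each variable of each clause's context occurs in that clause.

Ordinary programs are thus the usual ones, up to renaming of variables and reordering. Theorem proving is described by the following trees.

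**Definition 2.** The *coinductive tree* of $A\in At(n)$ for a program $P$ has root $A$. An and-node $B$ has one or-child for each clause $(H,b)$ of $P$ such that $B$ is an instance of $H$. The children of that or-node are the atoms of $b$, with the most general matcher applied and with the variables that do not occur in $H$ replaced by distinct fresh ones. Trees are identified up to reordering of siblings and bijective renaming of the fresh variables.

Repeated atoms in a body are kept, as in [6]. The variant in [3] is obtained by keeping one copy of each.

Proof search is described by SLD-resolution. A *goal* is a finite list of atoms in a common context. One step selects an atom $B$ of the goal, leaving a remainder $G'$, and chooses a clause $(H,b)$ whose head unifies with $B$, with mgu $(\theta,\tau)$. The new goal is $(b\tau,G'\theta)$. Given a selection rule, a *refutation* $R$ is a sequence of such choices of clauses that ends in the empty goal. We write $\theta_R:m_R\to n$ for the composite of the maps $\theta$ along $R$. The *computed answer* of $R$ is $\theta_R^\circ$, up to renaming.

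## 3. Logic programs as strict coalgebras

The clauses that apply to an atom form a finite collection, but whether a given clause belongs to it depends on how the atom is instantiated. The pointwise functor $P_f$ cannot express that dependence, so we replace it.

**Definition 3.** For a presheaf $X$, let $SX(n)$ be the set of isomorphism classes of spans

$$yn\longleftarrow K\longrightarrow X$$

in which $K$ is a finite coproduct of representables. A map $\sigma:k\to n$ acts by pulling back the left leg along $y\sigma$. A natural transformation $X\to Y$ acts by composition with the right leg. Put $U=SM_f$.

Pullbacks of presheaves preserve coproducts, so by Proposition 1(a) the pulled-back span is again of the required form. Pullback squares paste, and we have taken isomorphism classes, so $SX$ is a presheaf. The two actions commute, so $S$ and $U$ are endofunctors on $[\mathcal L^{op},Set]$.

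Representables are connected. By the Yoneda lemma, $SX(n)$ is therefore the free commutative monoid on the *branches* $[\theta,x]$, where $\theta:m\to n$ and $x\in X(m)$, and where $[\theta,x]=[\theta\pi,x\pi]$ for every permutation $\pi$ of $m$. Substitution is additive, and on branches it is given by

$$[\theta,x]\sigma=\begin{cases}[\theta',x\sigma']&\text{if $\theta$ and $\sigma$ unify,}\\0&\text{otherwise.}\end{cases}\tag{1}$$

**Proposition 2.** *Programs are in bijection with natural transformations $p:At\to UAt$. The transformation corresponding to $P$ is*

$$p(B)=\sum\,[\theta,b\tau],\tag{2}$$

*where the sum is over the clauses $(H,b)$ of $P$ whose head unifies with $B$, with mgu $(\theta,\tau)$.*

*Proof.* By the Yoneda lemma, a natural transformation $p$ amounts to an arbitrary choice, for each $\mathtt r$, of an element $p(\mathtt r(x_1,\dots,x_{a_{\mathtt r}}))$ of $UAt(a_{\mathtt r})$. A branch $[t,b]$ of that element is the same thing as a clause $(\mathtt r(t),b)$. This gives the bijection. Applying (1) to compute $p(\mathtt r(\sigma))$ gives (2). ∎

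We write $p$ and $q$ for the coalgebras of programs $P$ and $Q$.

**Example 3.** For the programs of Example 1,

$$\begin{aligned}
p(\mathtt{nat(x)})&=[\mathtt 0,\emptyset]+[\mathtt{s(x)},\{\mathtt{nat(x)}\}],\\
p(\mathtt{connected(x,y)})&=[(\mathtt x,\mathtt x),\emptyset]+[(\mathtt x,\mathtt y),\{\mathtt{edge(x,z)},\mathtt{connected(z,y)}\}].
\end{aligned}$$

Substituting $\mathtt 0$ in the first line removes the second branch and turns the first into $[id_0,\emptyset]$. That is $p(\mathtt{nat(0)})$, as naturality requires. In the second line, $(\mathtt x,\mathtt x)$ is the diagonal $1\to2$, and $(\mathtt x,\mathtt y)$ is the projection $3\to2$. The latter binds $\mathtt z$ once for the whole body.

## 4. Strict semantics for logic programs

We now construct the cofree comonad on $U$. Counting repetitions pays off here, as it lets us use the standard preservation properties of analytic functors [16].

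**Proposition 3.** *The functor $U$ preserves filtered colimits and limits of $\omega^{op}$-chains.*

*Proof.* Both are computed pointwise. Writing $\mathfrak S_m$ for the symmetric group, we have

$$UX(n)=M_f\Big(\coprod_m\big(\mathcal L(m,n)\times M_fX(m)\big)/\mathfrak S_m\Big),\qquad M_fZ=\coprod_rZ^r/\mathfrak S_r.$$

So $UX(n)$ is built from the sets $X(m)$ and constant sets by finite products, coproducts, and quotients by natural actions of finite groups. All three operations commute with filtered colimits, and the first two commute with limits of chains.

For the third, let a finite group $\Gamma$ act on a chain $(Z_i)$, and consider $(\lim Z_i)/\Gamma\to\lim(Z_i/\Gamma)$. A compatible family of orbits is a chain of nonempty finite sets, so it contains a compatible family of elements by König's lemma. Thus the map is surjective. If $(z_i)$ and $(z_i')$ have the same image, the sets $\{g\in\Gamma\mid gz_i=z_i'\}$ are nonempty and decreasing, so they have a common element. Thus the map is injective. ∎

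The elements of the cofree comonad will be trees of the following kind.

**Definition 4.** A *tree over $X$ in context $n$* is a finitely branching, possibly infinite, unordered rooted tree, with and-nodes at even depth and or-nodes at odd depth. Each node $v$ has a context and a label $\ell(v)$, as follows.

- The root has context $n$, and the children of an or-node have the same context as that or-node.
- An and-node with context $k$ is labelled by an element of $X(k)$.
- An or-node with context $m$, whose parent has context $k$, is labelled by a map $m\to k$.

An *isomorphism* is a context-preserving isomorphism $\varphi$ of rooted trees, together with a permutation $\pi_v$ of the context of each node $v$. The permutation is the identity at the root, and is the same at an or-node as at its children. We require

$$\ell(a)=\ell'(\varphi a)\,\pi_a\qquad\text{and}\qquad\pi_a\,\ell(v)=\ell'(\varphi v)\,\pi_v$$

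for each and-node $a$ and each or-child $v$ of $a$.

A substitution $\sigma$ acts on a tree $t$ from the root downwards. The root label $x$ becomes $x\sigma$. An or-child whose label $\theta$ does not unify with $\sigma$ is deleted, along with its descendants. Otherwise it is relabelled $\theta'$, and $\sigma'$ is applied to the subtrees below it. We write $t\sigma$ for the result.

**Definition 5.** The *unification tree* of an atom $A$ for $P$ is the following tree over $At$. Its root is labelled $A$. An and-node labelled $B$ has one or-child for each clause $(H,b)$ of $P$ whose head unifies with $B$. If the mgu is $(\theta,\tau)$, that or-child is labelled $\theta$, and its children are labelled by the atoms of $b\tau$.

**Theorem 1.** *The finitary functor $U$ has a cofree comonad $C(U)$ on $[\mathcal L^{op},Set]$. The presheaf $C(U)X$ is the limit of the $\omega^{op}$-chain*

$$X\longleftarrow X\times UX\longleftarrow X\times U(X\times UX)\longleftarrow\cdots,$$

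*and $C(U)X(n)$ is the set of isomorphism classes of trees over $X$ in context $n$, with substitution as above. For every program $P$, the corresponding coalgebra $\bar p:At\to C(U)At$ sends an atom to its unification tree, and*

$$\bar p(A\sigma)=\bar p(A)\sigma\qquad\text{for every substitution }\sigma.$$

*Proof.* Put $X_0=X$ and $X_{i+1}=X\times UX_i$. The first map of the chain is the product projection, and the others are its iterated images under $X\times U(-)$. Let $C$ be the limit, with projections $l_i$.

We first prove cofreeness by the usual argument [17]. By Proposition 3, there is an isomorphism $\langle\varepsilon,\gamma\rangle:C\to X\times UC$ with $l_{i+1}=\langle\varepsilon,Ul_i\circ\gamma\rangle$. Let $c:Y\to UY$ and $f:Y\to X$. A map $h:Y\to C$ satisfies $\varepsilon h=f$ and $\gamma h=Uh\circ c$ if and only if its components satisfy

$$h_0=f,\qquad h_{i+1}=\langle f,Uh_i\circ c\rangle.\tag{3}$$

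These equations define a cone, by induction on $i$, so there is exactly one such $h$. Thus $(C,\gamma)$ is the cofree $U$-coalgebra on $X$, and the cofree comonad is given by $C(U)X=C$.

Say that a tree has *height at most $i$* if each path contains at most $i$ or-nodes. We show by induction that $X_i(n)$ is the set of isomorphism classes of such trees, compatibly with substitution. The case $i=0$ is immediate. For a permutation $\pi$, the tree $t\pi$ is obtained by replacing the root label $x$ by $x\pi$ and each label $\theta$ just below it by $\pi^{-1}\theta$. Unwinding Definition 4, two trees of height at most $i+1$ are therefore isomorphic precisely when their root labels agree and their top or-nodes can be paired so that, for each pair, there is a permutation $\pi$ with

$$\theta_1=\theta_2\pi\qquad\text{and}\qquad b_1=b_2\pi.$$

Here $\theta_1,\theta_2$ are the labels of the two or-nodes, and $b_1,b_2$ are the multisets of isomorphism classes of the subtrees below them. That is exactly equality in $X(n)\times UX_i(n)$. Every element of this set arises from a tree, and (1) is the action on trees described above. This completes the induction. The maps of the chain are the truncations.

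Now take a compatible sequence of isomorphism classes. We can choose representatives successively so that each is the truncation of the next, and their union is a tree with the given truncations. If two trees have isomorphic truncations at every height, the sets of those isomorphisms form a chain of nonempty finite sets. König's lemma then gives an isomorphism of the whole trees. Hence $C(n)$ is as claimed.

Finally, $\bar p$ is the map determined by (3) for $c=p$ and $f=id$. Write $p_i$ for its components. By (2) and induction, $p_i(A)$ is the unification tree of $A$ truncated at height $i$. The last equation of the theorem holds because $\bar p$ is a map of presheaves. ∎

In particular, each approximation $p_i(A)$ is a finite tree, obtained by finitely many unifications. The following consequence lets us compare $\bar p$ with other semantics.

**Corollary 1.** *Let $F$ be an endofunctor with cofree coalgebras on a category containing $[\mathcal L^{op},Set]$ as a subcategory. Let $\lambda_X:UX\to FX$ be natural in the presheaf $X$. Then there is a map $\kappa:C(U)At\to C(F)At$, independent of the program, such that $\kappa\circ\bar p=\overline{\lambda\circ p}$ for all $P$.*

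*Proof.* Let $\kappa$ be the map induced by the $F$-coalgebra $\lambda\circ\gamma$ and the counit $\varepsilon$. Naturality gives $\lambda\circ\gamma\circ\bar p=F\bar p\circ\lambda\circ p$. So $\kappa\circ\bar p$ is a map of $F$-coalgebras whose composite with the counit is the identity. By cofreeness, $\overline{\lambda\circ p}$ is the only such map. ∎

## 5. Lax semantics recovered: coinductive trees

By Proposition 1(b), term-matching is the case of unification in which the substitution applied to the goal is a projection. So we can recover theorem proving by discarding all other substitutions.

For $s\in SX(n)$, let $Ds$ be the sum of those branches $[\theta,x]$ of $s$ for which $\theta$ is a projection. Similarly, let $\mathrm{pr}(t)$ be the tree obtained from $t$ by *pruning*: we delete each or-node whose label is not a projection, along with its descendants.

Call a tree over $At$ a *matching tree* if all its or-labels are projections. Let $Tr(n)$ be the set of isomorphism classes of matching trees in context $n$. Put $t\le t'$ if $t$ can be obtained from $t'$, up to isomorphism, by deleting or-nodes and their descendants.

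A matching tree can be *read* as an and-or tree of atoms. At an or-node labelled $\theta:m\to k$, the $k$ variables listed in $\theta$ inherit their names from the parent's context, and the other $m-k$ variables receive fresh names. We then erase the or-labels. Isomorphic matching trees have the same reading, up to the identifications of Definition 2.

We also recall the constructions of [3, Section 6]. The maps of $Lax_{Inj}(\mathcal L^{op},Poset)$ are the families of monotone functions $\alpha_n$ that satisfy $\alpha(x)\sigma\le\alpha(x\sigma)$, with equality when $\sigma$ is a projection. Sets are regarded as discrete posets. The set $\int\!X(n)$ is the colimit of the sets $X(m)$ over all projections $\theta:m\to n$. Its cocone maps $\rho_\theta$ satisfy $\rho_{\theta\pi}(x\pi)=\rho_\theta(x)$ for projections $\pi$, and substitution is given by $\rho_\theta(x)\sigma=\rho_{\theta'}(x\sigma')$. Finite subsets of a poset are ordered so that $a\le b$ when every element of $a$ lies below some element of $b$.

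**Theorem 2.** *For every program $P$:*

1. *The reading of $\mathrm{pr}(\bar p(A))$ is the coinductive tree of $A$.*
2. *$Tr$ is a functor $\mathcal L^{op}\to Poset$, and $\mathrm{pr}\circ\bar p:At\to Tr$ is a map in $Lax_{Inj}(\mathcal L^{op},Poset)$.*
3. *The lax semantics $At\to C(P_fP_f\!\int)At$ of [3, Theorem 5] is the composite of $\bar p$ with a map that does not depend on $P$.*

*Proof.* (1) Consider an and-node $B$ in context $k$ and a clause $(H,b)$. By Proposition 1(b), the clause contributes an or-child that survives pruning exactly when $B$ is an instance of $H$. That or-child is labelled by the projection $k+e\to k$, and its children are the atoms of $b(\mu\times e)$. Here $\mu$ is the most general matcher, and $e$ counts the variables of the clause that do not occur in $H$. The reading gives those variables fresh names, as Definition 2 requires.

(2) If $t\le t'\le t$, the two trees have the same finite number of nodes at each depth, so nothing is deleted and $t=t'$. By Proposition 1(c), substitution takes matching trees to matching trees. Its effect on a node depends only on the path to that node, so it commutes with deletion and is monotone. Thus $Tr$ is a functor into $Poset$.

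Now let $t$ be any tree, and regard the nodes of $t\sigma$ as nodes of $t$. By Proposition 1(c), a path of $t$ whose or-labels are all projections survives in $t\sigma$ with the same property. Hence $\mathrm{pr}(t)\sigma\le\mathrm{pr}(t\sigma)$. If $\sigma$ is a projection, so is every substitution passed down the tree. By Proposition 1(c) again, an or-label of $t\sigma$ is then a projection only if the original label was, and we have equality. Put $t=\bar p(A)$ and use Theorem 1.

(3) Define $\lambda_X:UX\to P_fP_f\!\int\!X$ by

$$\lambda_X(s)=\big\{\{\rho_\theta(x)\mid x\in b\}\ \big|\ [\theta,b]\text{ is a branch of }Ds\big\}.$$

This is well defined by the cocone equations, and it is natural in $X$. By Proposition 1(c), $(Ds)\sigma$ is a summand of $D(s\sigma)$, and is all of it when $\sigma$ is a projection. Since $\lambda_X(s)\sigma=\lambda_X((Ds)\sigma)$, it follows that $\lambda_X$ is a map in $Lax_{Inj}(\mathcal L^{op},Poset)$. The calculation in (1) shows that $\lambda\circ p$ is the coalgebra that [3] assigns to $P$. Apply Corollary 1. ∎

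**Example 4.** In the unification tree of $\mathtt{connected(x,y)}$, each $\mathtt{connected}$-node has two or-children, corresponding to the two branches in Example 3. Pruning removes the first at every level, and leaves the infinite coinductive tree. If we first substitute $\mathtt x$ for $\mathtt y$, the label $(\mathtt x,\mathtt x)$ just below the root pulls back to $id_1$, and that or-node survives. So the laxness of coinductive trees is introduced entirely by pruning.

## 6. Full abstraction

A unification tree contains more than a coinductive tree, and one might suspect that strictness has been obtained by recording too much. We show that it has not. The key fact is that an element of $SX(n)$ can be reconstructed from the term-matching parts of its instances. The argument is a triangularity argument in the style of Lovász's homomorphism counting [18].

**Proposition 4.** *Let $s_1,s_2\in SX(n)$. If $D(s_1\sigma)=D(s_2\sigma)$ for all $\sigma:k\to n$ and all $k$, then $s_1=s_2$.*

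*Proof.* Substitution and $D$ are additive, and free commutative monoids are cancellative. So we may cancel, and assume that $s_1$ and $s_2$ have no branch in common. Suppose they are not both zero.

Consider the finitely many full maps $\theta^\circ$, where $[\theta,x]$ is a branch of $s_1$ or $s_2$. They are preordered by the instance relation. Choose one, $\sigma$, that is maximal: if $\sigma$ is an instance of some $\theta^\circ$, then $\theta^\circ$ is also an instance of $\sigma$. Full maps are monic, so two that are instances of each other differ by a permutation.

Let $[\theta,x]$ be any branch of $s_1$ or $s_2$. By Proposition 1(b), $D([\theta,x]\sigma)$ is nonzero if and only if $\sigma$ is an instance of $\theta$. By the choice of $\sigma$, that happens if and only if $\theta=\sigma\pi$ for a projection $\pi$. In that case $[\theta,x]\sigma=[\pi,x]$, because $\sigma$ is monic.

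Consequently, applying $[\pi,x]\mapsto[\sigma\pi,x]$ to each branch of $D(s_i\sigma)$ gives the sum of those branches of $s_i$ whose first component is $\sigma$ composed with a projection. By hypothesis, the sums for $i=1$ and $i=2$ are equal. But they have no branch in common and are not both zero, a contradiction. ∎

So, by Proposition 4, $p$ is the only natural transformation $At\to UAt$ whose term-matching part is $D\circ p$. We now extend this observation to whole trees.

Call $B'\in At(m)$ a *subgoal* of $B$ if $B'\in b$ for some branch $[\theta,b]$ of $Dp(B)$, where $\theta$ has domain $m$. These are the atoms in the first layer of the coinductive tree of $B$, each in a context that includes the fresh variables of its clause.

**Definition 6.** A *tree congruence* for programs $P$ and $Q$ is a family of subsets $Z(k)\subseteq At(k)$ such that:

- each $B\in Z$ has the same coinductive tree for $P$ as for $Q$;
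- $Z$ is closed under substitution;
- $Z$ is closed under passage to subgoals for $P$.

**Theorem 3.** *Let $P$ and $Q$ be ordinary programs. Then $\{A\mid\bar p(A)=\bar q(A)\}$ is the largest tree congruence for $P$ and $Q$.*

*Proof.* Call this family $E$. It satisfies the first condition by Theorem 2 and the second by Theorem 1. For the third, let $B\in E$, so that $U\bar p(p(B))=U\bar q(q(B))$. For each branch $[\theta,b]$ of $p(B)$, there is then a branch of $q(B)$ with a representative $[\theta,b']$ such that $M_f\bar p(b)=M_f\bar q(b')$. So for each $B_1\in b$ there is some $B_2\in b'$ with $\bar p(B_1)=\bar q(B_2)$. Comparing root labels gives $B_1=B_2$, whence $B_1\in E$.

Conversely, let $Z$ be a tree congruence, and let $B\in Z(k)$. Each branch of $Dp(B)$ consists of a projection $k+e\to k$ and a body. As $P$ is ordinary, all $e$ additional variables occur in that body. They are therefore exactly the fresh variables of the children of the corresponding or-node in the coinductive tree. Thus the coinductive tree determines $Dp(B)$, and likewise $Dq(B)$, so $Dp(B)=Dq(B)$.

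The same holds for every $B\sigma$, since $B\sigma\in Z$. By naturality of $p$ and $q$, we have $D(p(B)\sigma)=D(q(B)\sigma)$ for all $\sigma$. Proposition 4 gives $p(B)=q(B)$.

Next we show that every atom in every branch of $p(B)$ lies in $Z$. Let $[\theta,b\tau]$ be the branch given by a clause $(H,b)$, with $\theta:m\to k$. Write the context of the clause as $h+e$, where the first $h$ variables are those that occur in $H$. Write $\tau=\langle\mu,\nu\rangle$ accordingly. Then $B\theta=H^\circ\mu$ lies in $Z(m)$, so its subgoals $b(\mu\times e)$ lie in $Z(m+e)$. Substituting $\langle id_m,\nu\rangle$ shows that the atoms of $b\tau$ lie in $Z(m)$.

It now follows from (3), by induction on $i$, that $p_i$ and $q_i$ agree on $Z$ for all $i$. Hence $Z\subseteq E$. ∎

Thus, for ordinary programs, every distinction made by $\bar p$ can be observed in a coinductive tree after finitely many substitutions and passages to subgoals. Any semantics that determines coinductive trees and respects those two operations must make all of these distinctions.

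## 7. Proof search: computed answers and saturated semantics

And-or trees built by unification are sometimes regarded as unsound, because different branches may bind a shared variable inconsistently [4]. The labels on our or-nodes contain what is needed to enforce consistency.

**Definition 7.** Let $t$ be a tree in context $n$, and let $\sigma:k\to n$. A *solution* of $t$ at $\sigma$ is defined inductively. It consists of an or-child $v$ of the root, a map $\sigma_1$ with $\ell(v)\sigma_1=\sigma$, and a solution at $\sigma_1$ of each subtree immediately below $v$.

Precomposition makes the solutions into a presheaf $Sol(t)$ over $yn$, and an isomorphism of trees induces an isomorphism over $yn$. We write $Sol(t_1,\dots,t_r)$ for the product of the $Sol(t_i)$ over $yn$. The next result uses the classical correspondence between proof trees and refutations [19], in the pullback form of [9, 10].

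**Theorem 4.** *Let $P$ be a program and $G=(A_1,\dots,A_r)$ a goal in context $n$. For any selection rule, there is an isomorphism over $yn$*

$$Sol(\bar pA_1,\dots,\bar pA_r)\ \cong\ \coprod_R y(m_R),$$

*where $R$ ranges over the refutations of $G$, and the summand for $R$ maps to $yn$ by $\theta_R$. Hence $\bar pA_1,\dots,\bar pA_r$ determine the computed answers of $G$, with their multiplicities.*

*Proof.* Fix an enumeration of the clauses and of each body. Define a *proof* of $B\in At(k)$ inductively to consist of a clause $(H,b)$, a map $\tau_1$ with $H\tau_1=B$, and a proof of each atom of $b\tau_1$. Let $Pf(G)$ be the presheaf over $yn$ whose elements over $\sigma$ are the tuples of proofs of $A_1\sigma,\dots,A_r\sigma$.

Suppose $H$ and $B$ have mgu $(\theta,\tau)$. By the pullback property, the assignment $\sigma_1\mapsto\tau\sigma_1$ is a bijection from the maps $\sigma_1$ with $\theta\sigma_1=\sigma$ to the maps $\tau_1$ with $H\tau_1=B\sigma$. If $H$ and $B$ do not unify, there is no such $\tau_1$. By induction on solutions and on proofs, solutions of $\bar p(B)$ at $\sigma$ therefore correspond bijectively to proofs of $B\sigma$. The correspondence commutes with precomposition. So the left-hand side of the theorem is isomorphic to $Pf(G)$.

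Write $Pf(G)=\coprod_dPf_d(G)$, where $d$ counts the uses of clauses. If $G$ is empty, then $Pf_0(G)=yn$ and the other summands are empty. Otherwise $Pf_0(G)$ is empty. In that case, let $B$ be the selected atom and $G'$ the remainder. Applying the same bijection to the clause at the root of the proof of $B\sigma$ gives

$$Pf_{d+1}(B,G')\ \cong\ \coprod_{(H,b)}Pf_d(b\tau,G'\theta).$$

The coproduct is over the clauses whose head unifies with $B$, and each summand maps to $yn$ through its $\theta$. These summands are indexed by the possible SLD-steps. By induction on $d$, simultaneously for all goals and selection rules, $Pf_d(G)$ is the coproduct of the $y(m_R)$ over the refutations of length $d$.

The summands $y(m_R)$ are the connected components of the presheaf. So its isomorphism class over $yn$ determines the multiset of the maps $\theta_R$, each up to a permutation of its domain. ∎

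We turn to saturated semantics. Write $|b|$ for the set underlying a multiset $b$. The *one-step behaviour* of $P$ is the family of functions

$$\mathrm{step}_P(B)=\{\,|b\tau|\ \mid\ (H,b)\in P,\ H\tau=B\,\}.$$

With $P_c$ the countable powerset functor, the functor of [4] is

$$Sat\,X(n)=\prod_{k}\ \prod_{\sigma:k\to n}P_cP_fX(k),\qquad(\phi\sigma)(\sigma_1)=\phi(\sigma\sigma_1).$$

A program is modelled by the coalgebra $p^\sharp(A)(\sigma)=\mathrm{step}_P(A\sigma)$, and its saturated semantics is the induced map $At\to C(Sat)At$.

**Proposition 5.** *The saturated semantics of $P$ is the composite of $\bar p$ with a natural transformation that does not depend on $P$.*

*Proof.* Define $\beta_X:UX\to Sat\,X$ by

$$\beta_X(s)(\sigma)=\{\,|b\sigma_1|\ \mid\ [\theta,b]\text{ is a branch of }s,\ \theta\sigma_1=\sigma\,\}.$$

By the pullback property in (1), we have $\beta_X(s\sigma)(\sigma_2)=\beta_X(s)(\sigma\sigma_2)$, so $\beta_X$ is a map of presheaves. It is natural in $X$. The pullback property in (2) gives $\beta\circ p=p^\sharp$. Apply Corollary 1. ∎

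By Example 2 and Theorem 4, neither this factorisation nor that of Theorem 2(3) can be reversed in general.

## 8. Strict semantics for logic programs modulo equations

So far, we have relied on the existence of most general unifiers. We now determine how much of that is needed if programs are to be strict coalgebras at all.

Let $L$ be any Lawvere theory with countably many maps, so that its maps are tuples of terms modulo some equations. The definitions of $At$, of programs, of $\mathrm{step}_P$, of $Sat$ and of $p^\sharp$ apply unchanged. Unification in $L$ is *finitary* if, for all $f,g:n\to k$, the subpresheaf $\{\sigma\mid f\sigma=g\sigma\}$ of $yn$ is finitely generated. That is, every finite system of equations has a finite, possibly empty, complete set of unifiers [20].

The following is a weak form of the correspondence in Proposition 2.

**Definition 8.** An endofunctor $F$ on $[L^{op},Set]$ *represents programs* if the following holds for each finite set of predicate symbols. There are functions $o_n:FAt(n)\to P_cP_fAt(n)$, not assumed natural, such that the families $o\circ c$, for natural transformations $c:At\to FAt$, are exactly the one-step behaviours of programs.

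We use the fact that an accessible endofunctor on a locally presentable category has a cofree comonad [21]. This applies to every finitary endofunctor on $[L^{op},Set]$. It also applies to $Sat$, which preserves $\aleph_1$-filtered colimits because $L$ is countable.

**Theorem 5.** *Let $L$ be a countable Lawvere theory. Some endofunctor on $[L^{op},Set]$ represents programs if and only if unification in $L$ is finitary.*

*In that case, there is a finitary subfunctor $V$ of $Sat$ whose coalgebra structures on $At$ are exactly the maps $p^\sharp$. Moreover, the induced map $C(V)X\to C(Sat)X$ is monic for every $X$, so $V$ makes exactly the same identifications as saturated semantics.*

*Proof.* Suppose $F$ represents programs, and let $f,g:n\to k$. Take predicate symbols $\mathtt e$ of arity $2k$ and $\mathtt r$ of arity $n$. Let $P$ consist of the single fact $\mathtt e(\vec x,\vec x)\gets$ in context $k$, and choose $c$ with $o\circ c=\mathrm{step}_P$.

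By the Yoneda lemma, there is a natural transformation $c':At\to FAt$ that agrees with $c$ on $\mathtt e$-atoms and satisfies

$$c'(\mathtt r(\sigma))=c(\mathtt e(f\sigma,g\sigma)).$$

By hypothesis, $o\circ c'=\mathrm{step}_Q$ for some program $Q$. So $\mathrm{step}_Q(\mathtt r(\sigma))$ is nonempty if and only if $f\sigma=g\sigma$. But it is nonempty if and only if $\sigma$ factors through some $t$ such that $\mathtt r(t)$ is the head of a clause of $Q$. These finitely many maps $t$ therefore generate the unifiers of $f$ and $g$.

Conversely, suppose unification is finitary. Let $VX(n)$ be the set of finitely generated subpresheaves $W$ of $yn\times P_fX$. Regard $W$ as the element $\sigma\mapsto\{b\mid(\sigma,b)\in W\}$ of $Sat\,X(n)$. Each of these sets is countable, because $L$ is.

Natural transformations $X\to Y$ act on such $W$ by direct image, which preserves finite generation. A substitution $\sigma:k\to n$ acts by inverse image, which preserves unions. If $W$ is generated by one element $(\theta,b)$, with $\theta:m\to n$, then

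$$W\sigma=\{(\sigma_1,b\tau)\mid\sigma\sigma_1=\theta\tau\}.$$

This is an image of the presheaf of unifiers of a system of equations in context $k+m$, so it is finitely generated. Thus $V$ is a subfunctor of $Sat$.

To see that $V$ is finitary, let $X$ be a filtered colimit. The finitely many generators of an element of $VX(n)$ all come from one stage. Two elements are equal when each generator of either is a substitution instance of a generator of the other. That is witnessed by finitely many equations between elements of $X$, all of which hold at some stage. So $V$ preserves the colimit.

By the Yoneda lemma, a coalgebra $At\to VAt$ is a choice, for each $\mathtt r$, of a finitely generated subpresheaf of $y(a_{\mathtt r})\times P_fAt$. Reading generators as clauses, these coalgebras are exactly the maps $p^\sharp$. Hence $V$ represents programs, with $o(W)=\{b\mid(id,b)\in W\}$.

It remains to show that the induced map $h:C(V)X\to C(Sat)X$ is monic. Write $\gamma,\varepsilon$ and $\gamma',\varepsilon'$ for the structure maps and counits of its domain and codomain. Factor $h=\iota\eta$ through its image $I$, with $\eta$ pointwise surjective and $\iota$ pointwise injective. Since $Sat$ preserves injections, the composite

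$$j:VI\hookrightarrow Sat\,I\xrightarrow{\ Sat\,\iota\ }Sat\,C(Sat)X$$

is injective. As $h$ is a map of $Sat$-coalgebras, $j\circ V\eta\circ\gamma=\gamma'\circ\iota\circ\eta$. So $V\eta\circ\gamma$ factors through $\eta$, which makes $I$ a $V$-coalgebra and $\eta$ a map of $V$-coalgebras. Cofreeness gives a map of coalgebras $r:I\to C(V)X$ with $\varepsilon r=\varepsilon'\iota$. Then $\varepsilon r\eta=\varepsilon$, so $r\eta=id$ by uniqueness. Hence $\eta$ is monic, and so is $h$. ∎

**Example 5.** The theorem applies positively to free theories, and to the theories of commutative semigroups and of abelian groups [20]. In each case, the saturated semantics is already given by a finitary functor.

It applies negatively to semigroups. Every unifier of $xy=yx$ has the form $(w^i,w^j)$ for a word $w$. Substitution preserves the ratio of the lengths of the two components, and every positive rational ratio occurs. So the unifiers are not finitely generated, and no endofunctor represents programs over nonempty words.

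## 9. Conclusions and Further Work

For programs over a free term algebra, the choice between laxness and saturation comes from applying the finite powerset functor pointwise. Once that functor is replaced by finite sums of spans, programs are exactly the strict coalgebras on $At$, and the cofree comonad consists of finitely branching trees. Existential variables need no separate treatment. Pruning the trees gives the theorem-proving aspect of logic programming, and solving them gives proof search. For ordinary programs, Theorem 3 shows that the trees record no more than is needed.

For terms modulo equations, we have characterised when programs can be strict coalgebras, but we have not extended Theorems 1–4. Those results count clauses and refutations, and so use the uniqueness of factorisation through a most general unifier, which finitary unification does not supply. It would be interesting to know what replaces it.

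Two other questions remain. The first is whether the saturated semantics of probabilistic and weighted programs [5] can be made finitary by attaching weights to branches. The second concerns the relationship with local state begun in [3, Section 7]. Our functor combines local variables with choice, conjunction and equality, and an equational presentation of it, in the manner of [13], would be a natural next step.
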